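# NeuMiss networks: global guarantees for end-to-end training under MCAR and smooth selection

Claude

*Autonomous unpublished manuscript*

## Abstract

NeuMiss networks predict from incomplete data by alternating linear maps with multiplications by the mask. Existing theory shows that good weights exist, but not that training finds them: the risk is non-convex and couples up to $2^d$ regressions. We prove global guarantees for training with the squared loss. When values are missing completely at random (MCAR), for any data with finite variance, every local minimum of the infinitely deep network with a shared contractive matrix gives the best affine predictor on every pattern. At finite depth, projected stochastic gradient descent (SGD) with shared weights needs $O(d^2)$ samples, for fixed accuracy, conditioning and fourth moments. Our main result concerns a variant whose layers are **trained independently**, with weight decay and convex constraints on each layer. For data with normalized fourth moments, projected SGD comes within $\delta$ of every pattern-wise linear predictor of norm $B$. Its depth and sample size are polynomial in $B$ and $1/\delta$, and **independent of the dimension**. This holds under MCAR and, with the same algorithm, for centered Gaussian linear models under smooth symmetric selection, which includes wide centered **self-masking**. The proof rests on a conservation law along the depth. Under general missingness at random, stationary points can be suboptimal.

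## 1 Introduction

With $d$ features that may each be missing, a linear regression splits into as many as $2^d$ regressions, one for each pattern [2]. Fitting them separately can require exponentially many samples [3]. Le Morvan et al. [1] introduced NeuMiss networks to share parameters between patterns. These networks unroll a Neumann series for the inverse of the observed covariance, and their only nonlinearity is the multiplication by the mask. The theory in [1] bounds the error of a network whose weights are set from the true distribution. The experiments instead learn the weights by SGD, with a separate matrix in each layer. They suggest that training approaches the Bayes risk, needs $O(d^2)$ samples, and adapts to the missing-data mechanism.

To our knowledge, no result explains why such training succeeds. Risk bounds for neural networks with missing inputs concern empirical risk minimizers [4]. Optimization guarantees with missing values mostly target the single coefficient vector of the complete-data model [5, 6, 7]. The kernel method of [8] makes a Neumann expansion convex, through a feature space that grows exponentially with the order of the expansion. Under MCAR one can also plug in pairwise moment estimates, but these are biased in general once the mask depends on the data.

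General results on deep networks do not close the gap. Deep linear networks have benign landscapes [9, 10], but they compute one linear map, whereas here the same weights must serve $2^d$ maps. Guarantees for nonlinear residual networks compare with a linear predictor [11] or hold in a mean-field limit [12].

We analyze end-to-end training directly, without widening the network. Our contributions are the following.

- Under MCAR, the architecture of [1] with a shared contractive Neumann matrix and infinite depth has **no spurious local minimum**. The data need not be Gaussian, nor the response linear (Theorem 3.1).
- Under MCAR, with bounded conditioning and fourth moments, projected SGD on a finite network with shared weights converges from any feasible initialization with **$O(d^2)$ samples** (Theorem 3.2).
- For a constrained variant with **independent layers** and weight decay, every stationary point of bounded objective value is nearly optimal once the network is deep enough. Projected SGD reaches the same accuracy with **dimension-free** polynomial bounds (Theorem 4.2).
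- Theorem 4.2 covers MCAR and a class of smooth symmetric mechanisms for centered Gaussian data, some of them **missing not at random** (MNAR). The algorithm is not told the mechanism. The guarantee for stationary points fails for general missing at random (MAR) mechanisms (Proposition 4.4).

The proofs borrow several ideas. The SGD argument for shared weights is the weak quasi-convexity argument of [13]. The conservation law is a discrete form of the constancy of the Hamiltonian in optimal control, a viewpoint applied to residual networks in [14, 15, 16]. Asking that one more layer can always help is a weak-learning condition, used for layer-wise training in [17]. We show that masked layers satisfy such a condition, and that the conservation law carries it over to end-to-end training.

## 2 A descent direction common to all missing-value patterns

**Notations.** The features $X\in\mathbb R^d$ and the response $Y\in\mathbb R$ have finite second moments. The mask $M\in\{0,1\}^d$ has $M_j=1$ when $X_j$ is missing. Only patterns $m$ of positive probability are considered. We write $obs$ and $mis$ for the observed and missing indices, $\bar m=1-m$, and $D=\mathrm{diag}(\bar m)$. The matrix $W_{obs}$ is the principal submatrix of $W$ on $obs$. We set $\Sigma=\mathbb E[XX^\top]$ and $c^\star=\mathbb E[XY]$. The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), and $\|\cdot\|_{op}$ is the spectral norm.

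### 2.1 Problem statement: matching the best predictor of each pattern

A *pattern-wise linear predictor* is a family $b=(b_m)$ of vectors of $\mathbb R^d$, where $b_m$ vanishes on $mis(m)$. We write
$$R(b)=\mathbb E\big[(Y-\langle b_M,X\rangle)^2\big],\qquad \|b\|^2=\mathbb E\|b_M\|^2,\qquad R^\star=\min_b R(b).$$
An intercept is obtained by appending a constant feature that is never missing. The learner receives independent copies of $(X_{obs(M)},M,Y)$ and aims at a risk close to $R^\star$.

For $a$ supported on $obs(m)$, half the gradient of the risk of pattern $m$ is
$$\rho_m(a)=D\,\mathbb E\big[(\langle a,X\rangle-Y)X\mid M=m\big].$$

### 2.2 One affine map points downhill on every pattern

**Assumption 1 (MCAR).** $M$ is independent of $(X,Y)$.

The law of $M$ is otherwise arbitrary. In particular, complete records may never occur.

**Assumption 2 (Smooth symmetric selection).** $X\sim\mathcal N(0,\Sigma)$ with $\Sigma$ invertible, and $Y-\langle\beta^\star,X\rangle$ is centered and independent of $(X,M)$. There is a matrix $\Lambda\succeq0$ such that, for every pattern $m$,
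$$P(M=m\mid X=x)=\exp\big(-\tfrac12x^\top\Lambda x+U_m(x_{obs})\big),$$
where $U_m$ is even, of class $C^2$, and $\|\nabla^2U_m\|_{op}\le 1/(2\|\Sigma\|_{op})$.

The case $\Lambda=0$ gives MAR mechanisms. The assumption also covers the Gaussian self-masking of [1], an MNAR mechanism, when it is centered and wide enough. In that model the entries are masked independently given $X$, and we require
$$P(M_k=1\mid X)=K_k\,e^{-X_k^2/(2\tilde\sigma_k^2)},\qquad 0<K_k<1,\qquad (1-K_k)\,\tilde\sigma_k^2\ge2\|\Sigma\|_{op}.\tag{1}$$

**Proposition 2.1 (Common descent direction).** *Suppose that $\mathbb E\|X\|^2\le1$ and $\mathbb EY^2\le1$, and that Assumption 1 or 2 holds. There are $W^\circ\succeq0$ and $c^\circ$, both of norm at most $1$, such that for every pattern $m$ and every $a$ supported on $obs(m)$,*
$$\langle\rho_m(a),\,W^\circ a-c^\circ\rangle\ge\tfrac12\|\rho_m(a)\|^2.\tag{2}$$
*Moreover, under Assumption 2, $R^\star$ is the Bayes risk, and mechanism (1) has the form required by that assumption.*

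All proofs are in the Supplementary materials.

## 3 Shared weights: a landscape without spurious minima

### 3.1 Insight: the patterns do not compete

Given a matrix $W$ and a vector $c$, the Neumann network of depth $\ell$ computes
$$h_0=0,\qquad h_k=\bar m\odot\big((Id-W)h_{k-1}+x\big),\qquad f(x,m)=\langle c,h_\ell\rangle.\tag{3}$$
For $0\prec W\preceq Id$, its coefficients tend to $a_{obs}=W_{obs}^{-1}c_{obs}$ as $\ell\to\infty$.

Suppose the data are MCAR, and move $(W,c)$ in a straight line towards $(\Sigma,c^\star)$. The limiting coefficients move with velocity
$$\dot a_{obs}=W_{obs}^{-1}\big(c^\star-c-(\Sigma-W)a\big)_{obs}=-W_{obs}^{-1}\rho_{obs},\qquad \rho=\rho_m(a).\tag{4}$$
The risk of pattern $m$ therefore changes at rate $-2\rho_{obs}^\top W_{obs}^{-1}\rho_{obs}$. A single direction in parameter space improves every suboptimal pattern at once.

### 3.2 All local minima are global

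The architecture of [1] also learns a mean $\mu$, a mixing matrix $W_{Mix}$ and a linear head $(\beta_0,\beta)$. With a shared Neumann matrix satisfying $\|W_{Neu}\|_{op}<1$, its infinite-depth limit is
$$\beta_0+\langle\beta_{obs},x_{obs}\rangle+\big\langle\beta_{mis},\ \mu_{mis}+(W_{Mix})_{mis,obs}\,\big((Id-W_{Neu})_{obs}\big)^{-1}(x_{obs}-\mu_{obs})\big\rangle.\tag{5}$$

**Theorem 3.1 (No spurious local minimum).** *Under Assumption 1, consider the risk of (5) as a function of $(\beta_0,\beta,\mu,W_{Mix},W_{Neu})$, on the set $\|W_{Neu}\|_{op}<1$. At every local minimum and on every pattern, (5) is the best affine predictor of $Y$ from $X_{obs}$.*

In the Gaussian linear model of [1], every local minimum is thus the Bayes predictor.

### 3.3 SGD needs $O(d^2)$ samples

We return to the finite network (3), with parameter $\theta=(W,c)$ in
$$\Theta=\{W=W^\top,\ \nu\,Id\preceq W\preceq Id,\ \|c\|\le1\}.$$
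We write $R(\theta)$ for its risk.

**Theorem 3.2 (Training with shared weights).** *Suppose that Assumption 1 holds, that $\nu\,Id\preceq\Sigma\preceq Id$ with $0<\nu<1$, and that $\mathbb EY^2\le1$. Suppose also that $\mathbb EY^4\le L$ and $\mathbb E\langle u,X\rangle^4\le L$ for all unit vectors $u$. From any $\theta^0\in\Theta$, run $n$ steps of SGD projected on $\Theta$, with one fresh sample per step and step size $\nu^3/(3\sqrt{Ln})$. For $\tau$ uniform on $\{0,\dots,n-1\}$,*
$$\mathbb E R(\theta^\tau)-R^\star\le\frac{13\sqrt L}{\nu^4}\,\frac d{\sqrt n}+\frac{16\,\ell^2(1-\nu)^{2\ell-2}}{\nu^5}.$$

For fixed $\nu$ and $L$, an excess risk $\delta$ is reached with depth $O(\log(1/\delta))$ and $O(d^2/\delta^2)$ samples. The dependence on $d$ is the one observed in [1].

## 4 Independent layers: a conservation law along the depth

### 4.1 Network architecture

Identity (4) uses the fact that the network solves a linear system. This is lost when each layer has its own weights, so a different argument is needed.

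Each layer now has a parameter $\theta_k=(W_k,c_k,s_k)\in\mathbb R^{d\times d}\times\mathbb R^d\times\mathbb R$. Let $A_k=(1-s_k)Id-W_k$. The network predicts $\langle a_\ell,x\rangle$, where
$$a_0=0,\qquad a_k=\bar m\odot(A_ka_{k-1}+c_k).\tag{6}$$
Equivalently, it sets $h_\ell=\bar m\odot x$ and $h_{k-1}=\bar m\odot(A_k^\top h_k)$, and outputs $\sum_{k=1}^\ell\langle c_k,h_k\rangle$.

As in [1], this is a stack of independent linear maps, each followed by the mask. It differs from [1] in reading the output from every layer, with no input re-injection and no final mixing layer. With shared symmetric weights and $s_k=0$, it computes the same function as (3). A layer with $\theta_k=0$ does nothing.

We train $\theta=(\theta_1,\dots,\theta_\ell)$ with weight decay $\alpha>0$:
$$F(\theta)=R(\theta)+\frac\alpha2\|\theta\|^2 .$$

### 4.2 At a stationary point, one more layer barely helps

Let each $\theta_k$ lie in a closed convex cone $\mathcal C$, possibly the whole space, and let $\Pi$ be the projection on $\mathcal C$. Set $G_k=-\nabla_{\theta_k}R(\theta)$. For $0\le k\le\ell$, let $P_k$ be minus the gradient of $R$ with respect to an *additional* layer, inserted after layer $k$ with parameter $0$. Define
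$$H(P)=\max_{z\in\mathcal C}\Big\{\langle P,z\rangle-\frac\alpha2\|z\|^2\Big\}=\frac{\|\Pi P\|^2}{2\alpha},$$
$$g_k=H(G_k)-\langle G_k,\theta_k\rangle+\frac\alpha2\|\theta_k\|^2,\qquad \mathrm{Gap}(\theta)=\sum_{k=1}^\ell g_k .$$
Each $g_k$ is nonnegative. The gap vanishes exactly at the first-order stationary points of $F$ on $\mathcal C^\ell$.

**Proposition 4.1 (Conservation law).** *For any missing-data mechanism and any $\theta\in\mathcal C^\ell$, we have $\langle P_k,\theta_k\rangle=\langle P_{k-1},\theta_k\rangle$ for $1\le k\le\ell$, and*
$$\|\Pi P_\ell\|^2\le\frac{3\alpha^2\|\theta\|^2}{\ell}+6\alpha\,\mathrm{Gap}(\theta)+3\sum_{k=1}^\ell\|P_k-G_k\|^2.\tag{7}$$

Inequality (7) has a simple reading. In a deep network with a bounded penalty, some layer is nearly idle. At a stationary point, $H(P_k)$ is small at that layer. The conservation law shows that $H(P_k)$ barely increases with $k$, so it is also small at $k=\ell$. An appended layer then has almost no first-order benefit. By Proposition 2.1, this happens only when the gradients $\rho_m$ are small on average over the patterns.

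### 4.3 SGD converges globally, with dimension-free bounds

Fix $0<\varepsilon\le1/16$, and choose
$$\alpha=\varepsilon^{-3},\qquad \ell\ge\varepsilon^{-5},\qquad \mathcal C=\{W=W^\top\succeq0,\ s\ge\varepsilon\|c\|\},\qquad \mathcal K=\{z\in\mathcal C:\|z\|\le\tfrac12\}.$$
These constraints keep the layers non-expansive. Projecting on $\mathcal K$ takes one eigendecomposition, one projection on a second-order cone and one rescaling. We call $\theta\in\mathcal K^\ell$ *stationary* if $\langle\nabla F(\theta),z-\theta\rangle\ge0$ for all $z\in\mathcal K^\ell$.

**Theorem 4.2 (Training with independent layers).** *Suppose that $\mathbb E\|X\|^4\le1$ and $\mathbb EY^4\le1$, and that Assumption 1 or 2 holds.*

*(i) Let $A\ge1$. Every stationary $\theta\in\mathcal K^\ell$ with $F(\theta)\le A$ satisfies, for every pattern-wise linear predictor $b$,*
$$R(\theta)\le R(b)+400\,A\varepsilon+60\,\|b\|\sqrt{A\varepsilon}.\tag{8}$$

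*(ii) From any $\theta^0\in\mathcal K^\ell$, run $T=\lceil66\,\ell\varepsilon^{-4}\rceil$ steps of SGD on $F$, projected on $\mathcal K^\ell$. Use the step size $\varepsilon^2/(66\ell)$ and fresh batches of size $\lceil T\varepsilon^{-2}\rceil$. For $\tau$ uniform on $\{0,\dots,T-1\}$, the expected risk $\mathbb ER(\theta^\tau)$ satisfies (8) with $A=F(\theta^0)+1$. For $\theta^0=0$, one can take $A=2$.*

The moment conditions can always be met by rescaling data with finite fourth moments. To compete with all predictors of norm $B\ge1$ up to $\delta\le1$, take $\varepsilon$ of order $\delta^2/B^2$ and $\ell=\lceil\varepsilon^{-5}\rceil$. The sample size is then $O(\varepsilon^{-20})$. We have not optimized this exponent. Neither the dimension nor the number of patterns appears, and under MCAR $\Sigma$ may be singular.

If $\Sigma\succeq\nu\,Id$, the optimal predictor has $\|b\|^2\le1/\nu$ under Assumption 1, and $\|b\|^2\le1/\nu+\|\Lambda\|_{op}$ under Assumption 2 (see A.1). The same procedure thus approaches the Bayes risk in polynomial time for Gaussian linear models under MCAR and under the self-masking (1).

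### 4.4 Removing the constraints

At the price of a much larger depth, the landscape result needs no constraint at all. It then also covers the type of MAR mechanism simulated in [1], with no condition on its strength or symmetry.

**Assumption 3 (MAR driven by complete features).** $(X,Y)$ is centered Gaussian. The features in a set $J$ are never missing, and $M$ is independent of $(X,Y)$ given $X_J$.

**Proposition 4.3 (Unconstrained layers).** *Suppose that $\mathbb E\|X\|^2\le1$, $\mathbb EY^2\le1$, $\Sigma$ is invertible, and one of Assumptions 1, 2 and 3 holds. Let $0<\varepsilon\le1$, $\alpha\ge e^{30/\varepsilon}$ and $\ell=\lceil\alpha/\varepsilon^2\rceil$. Every $\theta$ with $\nabla F(\theta)=0$ and $F(\theta)\le1$ satisfies $R(\theta)-R^\star\le C\varepsilon$, where $C$ depends only on the law of $(X,Y,M)$.*

### 4.5 Some condition on the mechanism is necessary

For Gaussian data, the Bayes predictor is the same under MCAR and MAR [1]. The training landscape is not.

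**Proposition 4.4 (A bad stationary point under MAR).** *There is a centered Gaussian linear model with invertible $\Sigma$, and a MAR mechanism, such that $\nabla F(0)=0$ for every $\ell$ and $\alpha$, while $R^\star\le\frac56R(0)$. In the same model, every $(W,c)=(w\,Id,0)$ is a critical point of the risk of (3).*

## 5 Discussion and conclusion

Multiplication by the mask was introduced for what it can represent. Our results show that it also makes training tractable. Under Assumption 1 or 2, one masked affine layer is a descent step for all patterns together. With shared weights and MCAR data, this rules out spurious minima. With independent layers, weight decay and depth ensure that training exploits this step.

Several questions remain. The bounds for independent layers are far above the depths and sample sizes used in practice. They concern the variant (6), and we do not know whether weight decay is necessary. Off-center, narrow and probit self-masking are not covered, so the MNAR experiments of [1] are only partly explained. Finally, the analysis is limited to the squared loss and does not treat a nonlinear head trained jointly with the network.

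---

# Supplementary materials

## A Proofs

### A.1 Proof of Proposition 2.1

**MCAR.** Here $\rho_m(a)=D(\Sigma a-c^\star)$, so (2) holds with $(W^\circ,c^\circ)=(\Sigma,c^\star)$. We have $\|\Sigma\|\le\operatorname{tr}\Sigma\le1$, and $\|c^\star\|\le1$ by Cauchy–Schwarz. An optimal $b_m$ satisfies $b_m^\top\Sigma b_m\le\mathbb EY^2\le1$. Hence $\|b_m\|^2\le1/\nu$ when $\Sigma\succeq\nu\,Id$.

**Smooth symmetric selection.** Let $\kappa=\|\Sigma\|_{op}\le1$, $W^\circ=(\Sigma^{-1}+\Lambda)^{-1}$ and $c^\circ=W^\circ\beta^\star$. Since $0\prec W^\circ\preceq\Sigma$, we have $\|W^\circ\|\le1$ and $\|c^\circ\|^2\le\beta^{\star\top}W^\circ\beta^\star\le\mathbb EY^2\le1$.

Given $M=m$, the density of $X$ is proportional to that of $\mathcal N(0,W^\circ)$ times $e^{U_m(x_{obs})}$. The law of $X_{mis}$ given $X_{obs}$ and $M=m$ is thus the same as under $\mathcal N(0,W^\circ)$. It follows that
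$$\mathbb E[Y\mid X_{obs},M=m]=\langle b_m,X\rangle,\qquad (b_m)_{obs}=(W^\circ_{obs})^{-1}c^\circ_{obs}.$$
So $R^\star$ is the Bayes risk. Also $b_m^\top W^\circ b_m\le\beta^{\star\top}W^\circ\beta^\star\le1$, which gives $\|b_m\|^2\le1/\nu+\|\Lambda\|_{op}$ when $\Sigma\succeq\nu\,Id$.

Now condition on $M=m$ and restrict all vectors to $obs$. The vector $Z=X_{obs}$ has density proportional to $e^{-\Psi}$, with
$$\Psi(z)=\tfrac12z^\top(W^\circ_{obs})^{-1}z-U_m(z).$$
The function $\Psi$ is even, so $Z$ is centered. Moreover $\nabla^2\Psi\succeq Id/(2\kappa)$. Under this Hessian bound, the Brascamp–Lieb inequality [18] states that $\operatorname{Var}\psi(Z)\le2\kappa\,\mathbb E\|\nabla\psi(Z)\|^2$ for every Lipschitz $C^1$ function $\psi$. For unit vectors $u$ and $v$, we get
$$\operatorname{Var}\langle u,Z\rangle\le2\kappa,\qquad \operatorname{Var}\langle v,\nabla U_m(Z)\rangle\le\frac1{2\kappa}.$$
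By Cauchy–Schwarz, $Q=\mathbb E[Z\,\nabla U_m(Z)^\top]$ satisfies $\|Q\|_{op}\le1$.

Integration by parts gives $\mathbb E[Z\,\nabla\Psi(Z)^\top]=Id$, that is, $\mathbb E[ZZ^\top]=(Id+Q)W^\circ_{obs}$. Let $r=W^\circ_{obs}(a-b_m)=(W^\circ a-c^\circ)_{obs}$. Then
$$\rho:=\rho_m(a)=\mathbb E[ZZ^\top](a-b_m)=r+Qr.$$
Therefore $2\langle\rho,r\rangle=\|\rho\|^2+\|r\|^2-\|Qr\|^2\ge\|\rho\|^2$, which is (2).

**Self-masking.** Let $p_k=K_ke^{-w^2/2}$, with $w=x_k/\tilde\sigma_k$. Then
$$P(M=m\mid X=x)=\prod_{k=1}^dp_k\prod_{k\in obs}\frac{1-p_k}{p_k}.$$
This has the required form with $\Lambda=\mathrm{diag}(\tilde\sigma_k^{-2})$ and $U_m=\text{const}+\sum_{k\in obs}\log\frac{1-p_k}{p_k}$, which is even. The Hessian of $U_m$ is diagonal, with entries
$$\frac1{\tilde\sigma_k^2(1-p_k)}\Big(1-\frac{w^2p_k}{1-p_k}\Big).$$
For $w\ne0$ we have $0\le w^2p_k/(1-p_k)\le w^2/(e^{w^2/2}-1)\le2$. Each entry is thus at most $1/((1-K_k)\tilde\sigma_k^2)\le1/(2\kappa)$ in absolute value. ∎

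### A.2 Proof of Theorem 3.1

Set $W=(Id-W_{Neu})^\top$, $V=W_{Mix}^\top\mathrm{diag}(\beta)$ and $b_0=\beta_0+\langle\beta,\mu\rangle$. Replacing $\beta_0$ by $b_0$ is a smooth change of coordinates, and $W+W^\top\succ0$. The predictor (5) equals $b_0+\langle a_m,x-\mu\rangle$, where $a_m$ is supported on $obs$ and
$$(a_m)_{obs}=\beta_{obs}+W_{obs}^{-1}(Vm)_{obs}.$$
By Assumption 1, its risk is the smooth function $\widetilde R(b_0,\mu,W,\beta,V)=R_1+R_2$, with
$$R_1=\mathbb E\big[\operatorname{Var}(Y-\langle a_M,X\rangle\mid M)\big],\qquad R_2=\mathbb E\big[(b_0-\mathbb EY+\langle a_M,\mathbb EX-\mu\rangle)^2\big].$$

**A local minimum is a critical point of $\widetilde R$.** The derivatives in $b_0$, $\mu$ and $W$ clearly vanish. The $j$-th column of $V$ is $V_j=\beta_jw_j$, where $w_j$ is the $j$-th row of $W_{Mix}$. Stationarity in $w_j$ and $\beta_j$ reads
$$\beta_j\nabla_{V_j}\widetilde R=0,\qquad \partial_{\beta_j}\widetilde R+\langle\nabla_{V_j}\widetilde R,w_j\rangle=0 .$$
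If $\beta_j\ne0$, both partial derivatives vanish. If $\beta_j=0$, changing $w_j$ leaves the arguments of $\widetilde R$ unchanged, so every nearby $w_j$ also gives a local minimum. The second equation then holds on an open set of $w_j$, and both derivatives vanish again.

**The intercept is exact.** The term $R_1$ does not depend on $(b_0,\mu)$. The term $R_2$ is convex in $(b_0,\mu)$ and vanishes at $(\mathbb EY,\mathbb EX)$. Hence $R_2=0$ at a critical point. Since $R_2\ge0$, its full gradient vanishes there, and so does that of $R_1$.

**The slopes are exact.** The vector $a_m$ solves
$$W_{obs}(a_m)_{obs}=\big(W\beta+(V-W\mathrm{diag}(\beta))m\big)_{obs}.$$
Let $\bar\Sigma=\operatorname{Cov}(X)$ and $\bar c=\operatorname{Cov}(X,Y)$. For small $t$, consider the path
$$W_t=W+t\bar\Sigma,\qquad \beta_t=W_t^{-1}(W\beta+t\bar c),\qquad V_t=V-W\mathrm{diag}(\beta)+W_t\,\mathrm{diag}(\beta_t).$$
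Along this path, the right-hand side of the linear system increases by $t\bar c_{obs}$. At $t=0$ we get $(\dot a_m)_{obs}=-W_{obs}^{-1}r_m$, where $r_m=(\bar\Sigma a_m-\bar c)_{obs}$. Thus
$$0=\dot R_1=-2\,\mathbb E\big[r_M^\top W_{obs}^{-1}r_M\big].$$
Each $W_{obs}^{-1}$ has a positive definite symmetric part, so $r_m=0$ for every pattern. Together with $R_2=0$, these are the normal equations of the affine regression of $Y$ on $X_{obs}$. ∎

### A.3 Proof of Theorem 3.2

The point $\theta^\star=(\Sigma,c^\star)$ lies in $\Theta$. Fix $\theta\in\Theta$ and a pattern, restrict all vectors and matrices to $obs$, and let $q=1-\nu$.

**The gradient is correlated with $\theta-\theta^\star$.** The coefficient vector of (3) is $a=a_\infty-(Id-W)^\ell a_\infty$, where $a_\infty=W^{-1}c$. Both vectors have norm at most $1/\nu$. Let $\rho=\Sigma a-c^\star$, and let a dot denote the derivative in the direction $\theta^\star-\theta$.

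By (4), $\dot a_\infty=-W^{-1}(\Sigma a_\infty-c^\star)$. Hence $\|\dot a_\infty\|\le2/\nu^2$ and $\|\dot a_\infty+W^{-1}\rho\|\le q^\ell/\nu^2$. Since $\|\Sigma-W\|_{op}\le1$, the derivative of $(Id-W)^\ell$ has spectral norm at most $\ell q^{\ell-1}$. It follows that
$$\|\dot a+W^{-1}\rho\|\le\frac{3q^\ell}{\nu^2}+\frac{\ell q^{\ell-1}}\nu\le\delta_\ell:=\frac{4\ell q^{\ell-1}}{\nu^2}.$$
Now average over the patterns. We have $W_{obs}^{-1}\succeq Id$ and $R(\theta)-R^\star=\mathbb E[\rho^\top\Sigma_{obs}^{-1}\rho]\le\mathbb E\|\rho\|^2/\nu$. Therefore
$$\langle\nabla R(\theta),\theta-\theta^\star\rangle=-2\,\mathbb E\langle\rho,\dot a\rangle\ge\mathbb E\big[2\|\rho\|^2-2\delta_\ell\|\rho\|\big]\ge\nu\,(R(\theta)-R^\star)-\delta_\ell^2.\tag{9}$$

**The stochastic gradients are bounded.** Summing the geometric series and its derivative gives $\|\nabla_cf\|\le\|x\|/\nu$ and $\|\nabla_Wf\|\le\|x\|/\nu^2$. By MCAR, $(\mathbb E(f-Y)^4)^{1/2}\le4\sqrt L/\nu^2$. Also $(\mathbb E\|X\|^4)^{1/2}\le d\sqrt L$. The stochastic gradient $2(f-Y)\nabla f$ thus has second moment at most $32Ld/\nu^6$.

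**Conclusion.** Let $\eta$ be the step size. Projection on $\Theta$ does not increase the distance to $\theta^\star$, so
$$\mathbb E\|\theta^{t+1}-\theta^\star\|^2\le\mathbb E\|\theta^t-\theta^\star\|^2-2\eta\,\mathbb E\langle\nabla R(\theta^t),\theta^t-\theta^\star\rangle+\frac{32\eta^2Ld}{\nu^6}.$$
Sum over $t$ and use $\|\theta^0-\theta^\star\|^2\le d+4\le5d$. This gives
$$\mathbb E\langle\nabla R(\theta^\tau),\theta^\tau-\theta^\star\rangle\le\frac{5d}{2\eta n}+\frac{16\eta Ld}{\nu^6}\le\frac{13\sqrt L\,d}{\nu^3\sqrt n}.$$
Combining with (9) proves the theorem. ∎

### A.4 Proof of Proposition 4.1

**Backpropagation.** For $z=(W,c,s)$, let $\phi_z(a)=c-Wa-sa$. This map is linear in $z$, and
$$\|\phi_z(a)\|\le\|z\|\sqrt{1+2\|a\|^2}.\tag{10}$$
Recursion (6) reads $a_k=a_{k-1}+u_k$, with $u_k=D\phi_{\theta_k}(a_{k-1})$. Define the backward vectors
$$\lambda_\ell=-2\rho_M(a_\ell),\qquad \lambda_{k-1}=DA_k^\top\lambda_k .$$
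All these vectors are functions of $M$ and are supported on $obs(M)$. The chain rule gives
$$\langle G_k,z\rangle=\mathbb E\langle\lambda_k,\phi_z(a_{k-1})\rangle,\qquad \langle P_k,z\rangle=\mathbb E\langle\lambda_k,\phi_z(a_k)\rangle.\tag{11}$$
Let $\Delta_k=P_k-G_k$. Then $\langle\Delta_k,z\rangle=-\mathbb E\langle\lambda_k,(W+s\,Id)u_k\rangle$, so
$$\|\Delta_k\|\le\sqrt2\,\mathbb E\big[\|\lambda_k\|\,\|u_k\|\big].\tag{12}$$

**Conservation across one layer.** We have $\phi_{\theta_k}(a_k)=\phi_{\theta_k}(a_{k-1})+(A_k-Id)u_k$. Applying $D$ gives $D\phi_{\theta_k}(a_k)=DA_ku_k$. Hence
$$\langle P_k,\theta_k\rangle=\mathbb E\langle\lambda_k,A_ku_k\rangle=\mathbb E\langle\lambda_{k-1},u_k\rangle=\langle P_{k-1},\theta_k\rangle.\tag{13}$$

**$H(P_k)$ barely increases.** The maximizer defining $H(G_k)$ is $\hat\theta_k=\Pi G_k/\alpha$. By strong concavity, for all $z\in\mathcal C$,
$$\langle G_k,z\rangle-\frac\alpha2\|z\|^2\le H(G_k)-\frac\alpha2\|z-\hat\theta_k\|^2.\tag{14}$$
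Taking $z=\theta_k$ gives $\frac\alpha2\|\theta_k-\hat\theta_k\|^2\le g_k$. Next, add $\langle\Delta_k,z\rangle$ to both sides of (14) and maximize over $z$:
$$\begin{aligned}
H(P_k)&\le H(G_k)+\langle\Delta_k,\hat\theta_k\rangle+\frac{\|\Delta_k\|^2}{2\alpha}\\
&=g_k+\langle P_k,\theta_k\rangle-\frac\alpha2\|\theta_k\|^2+\langle\Delta_k,\hat\theta_k-\theta_k\rangle+\frac{\|\Delta_k\|^2}{2\alpha}\\
&\le H(P_{k-1})+2g_k+\frac{\|\Delta_k\|^2}\alpha .
\end{aligned}$$
The last line uses (13), the definition of $H(P_{k-1})$, and Young's inequality. Multiplying by $2\alpha$,
$$\|\Pi P_k\|^2\le\|\Pi P_{k-1}\|^2+4\alpha g_k+2\|\Delta_k\|^2.\tag{15}$$

**Starting from an idle layer.** Choose $j$ with $\|\theta_j\|^2\le\|\theta\|^2/\ell$. Since $\Pi$ is non-expansive,
$$\|\Pi P_j\|\le\alpha\|\hat\theta_j\|+\|\Delta_j\|\le\alpha\|\theta_j\|+\sqrt{2\alpha g_j}+\|\Delta_j\|.$$
So $\|\Pi P_j\|^2\le3\alpha^2\|\theta\|^2/\ell+6\alpha g_j+3\|\Delta_j\|^2$. Adding (15) for $k=j+1,\dots,\ell$ gives (7). ∎

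### A.5 Proof of Theorem 4.2

Fix $\theta\in\mathcal K^\ell$. Write $\rho=\rho_M(a_\ell)$, $f=\langle a_\ell,X\rangle$, $\pi=\|\Pi P_\ell\|$ and $F=F(\theta)$.

**Step 1: the signals are bounded.** On $\mathcal K$ we have $0\preceq A_k\preceq(1-s_k)Id$ and $\|c_k\|\le s_k/\varepsilon$. By induction, $\|a_k\|\le1/\varepsilon$ and $\|\lambda_k\|\le2\|\rho\|$. By (10), $\|\phi_z(a_k)\|\le2\|z\|/\varepsilon$.

We also have $\mathbb E\|\rho\|\le\mathbb E[|f-Y|\,\|X\|]\le2/\varepsilon$. By (11), $\|G_k\|\le8/\varepsilon^2$, so $\|\hat\theta_k\|\le8\varepsilon\le1/2$. Thus $\hat\theta=(\hat\theta_k)_k$ lies in $\mathcal K^\ell$. Expanding the definition of the gap gives
$$\langle\nabla F(\theta),\hat\theta-\theta\rangle+\frac\alpha2\|\hat\theta-\theta\|^2=-\mathrm{Gap}(\theta).\tag{16}$$
In particular, the gap vanishes at every stationary point of $F$ on $\mathcal K^\ell$.

**Step 2: $\pi$ controls the excess risk.** For $z\in\mathcal C$, we have $\langle P_\ell,z\rangle\le\langle\Pi P_\ell,z\rangle\le\pi\|z\|$. We apply this to two layers.

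The layer $z=(0,0,1)$ gives $2\,\mathbb E\langle\rho,a_\ell\rangle\le\pi$.

The layer $z=(W^\circ,c^\circ,\varepsilon)$ lies in $\mathcal C$ and has norm at most $2$. By (11) and (2),
$$2\pi\ge2\,\mathbb E\langle\rho,W^\circ a_\ell-c^\circ\rangle+2\varepsilon\,\mathbb E\langle\rho,a_\ell\rangle\ge\mathbb E\|\rho\|^2-\frac\varepsilon2.\tag{17}$$
Here we used $\mathbb E\langle\rho,a_\ell\rangle=\mathbb E[f^2-fY]\ge-\mathbb EY^2/4\ge-1/4$.

The risk of each pattern is convex in its coefficient vector. Hence, for every $b$,
$$R(\theta)-R(b)\le2\,\mathbb E\langle\rho,a_\ell-b_M\rangle\le\pi+2\|b\|\sqrt{2\pi+\varepsilon/2}.\tag{18}$$

**Step 3: the gap controls $\pi$.** We have $\|\theta\|^2\le2F/\alpha=2F\varepsilon^3$, so $3\alpha^2\|\theta\|^2/\ell\le6F\varepsilon^2$. By (12), Step 1 and (17),
$$\sum_k\|\Delta_k\|^2\le\frac{32}{\varepsilon^2}\,\|\theta\|^2\,\mathbb E\|\rho\|^2\le64F\varepsilon\,(2\pi+\varepsilon/2).$$
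Inequality (7) becomes $\pi^2\le384F\varepsilon\,\pi+102F\varepsilon^2+6\alpha\,\mathrm{Gap}(\theta)$. Therefore
$$\pi\le384F\varepsilon+\sqrt{102F\varepsilon^2+6\varepsilon^{-3}\,\mathrm{Gap}(\theta)}.\tag{19}$$
If $F\le A$ and $\mathrm{Gap}(\theta)\le A\varepsilon^5$, with $A\ge1$, then $\pi\le395A\varepsilon$, and (18) gives (8). This proves (i).

The right-hand side of (19) is concave and increasing in $(F,\mathrm{Gap})$, and that of (18) is concave and increasing in $\pi$. By Jensen's inequality, (ii) follows once we show
$$\mathbb EF(\theta^\tau)\le A,\qquad \mathbb E\,\mathrm{Gap}(\theta^\tau)\le A\varepsilon^5.\tag{20}$$

**Step 4: smoothness and variance.** Differentiate (6) in a unit direction $z=(z_1,\dots,z_\ell)$:
$$\dot a_k=D\big(A_k\dot a_{k-1}+\phi_{z_k}(a_{k-1})\big),\qquad \ddot a_k=D\big(A_k\ddot a_{k-1}+2\dot A_k\dot a_{k-1}\big).$$
We have $\sum_k\|z_k\|\le\sqrt\ell$ and $\|\dot A_k\|_{op}\le\sqrt2\|z_k\|$. Thus $\|\dot a_k\|\le2\sqrt\ell/\varepsilon$ and $\|\ddot a_k\|\le6\ell/\varepsilon$. On $\mathcal K^\ell$, this gives
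$$\ddot F=2\,\mathbb E\langle\dot a_\ell,X\rangle^2+2\,\mathbb E\big[(f-Y)\langle\ddot a_\ell,X\rangle\big]+\alpha\le\frac{33\ell}{\varepsilon^2}=\frac1{2\eta},$$
where $\eta$ is the step size.

The gradient of the loss on one sample has second moment at most
$$\frac{16\ell}{\varepsilon^2}\,\mathbb E\big[(f-Y)^2\|X\|^2\big]\le\frac{64\ell}{\varepsilon^4}.$$
The centered noise $\omega$ of a batch gradient therefore satisfies $\eta\,\mathbb E\|\omega\|^2\le1/T$.

**Step 5: SGD makes the gap small.** We follow the standard argument for projected stochastic gradients [19]. Let $\theta^+$ be the iterate that follows $\theta$. It minimizes over $z\in\mathcal K^\ell$ the function
$$\Phi(z)=\langle\nabla F(\theta)+\omega,\,z-\theta\rangle+\frac{\|z-\theta\|^2}{2\eta}.$$
By Step 4 and Young's inequality, $F(\theta^+)\le F(\theta)+\Phi(\theta^+)+\eta\|\omega\|^2$.

Since $\eta\alpha\le1$, the point $z=\theta+\eta\alpha(\hat\theta-\theta)$ lies in $\mathcal K^\ell$. It does not depend on $\omega$, so (16) gives $\mathbb E[\Phi(z)\mid\theta]=-\eta\alpha\,\mathrm{Gap}(\theta)$. Hence
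$$\mathbb EF(\theta^{t+1})\le\mathbb EF(\theta^t)-\eta\alpha\,\mathbb E\,\mathrm{Gap}(\theta^t)+\frac1T.$$
Sum over $t$ and use $F\ge0$. We get $\mathbb EF(\theta^t)\le A$ for all $t\le T$, and $\mathbb E\,\mathrm{Gap}(\theta^\tau)\le A/(\eta\alpha T)\le A\varepsilon^5$. This is (20). Finally, $F(0)=\mathbb EY^2\le1$. ∎

### A.6 Proof of Proposition 4.3

**The gradient of an appended layer is small.** We apply Proposition 4.1 with $\mathcal C$ the whole space. The gap is zero, $\|\theta\|^2\le2/\alpha$, and $\sum_k\|\theta_k\|\le\sqrt\ell\,\|\theta\|\le2/\varepsilon$. Since $\|A_k\|_{op}\le1+\sqrt2\|\theta_k\|$,
$$1+\|a_k\|\le e^{3/\varepsilon},\qquad \mathbb E\|\lambda_k\|\le2e^{6/\varepsilon},\qquad \|u_k\|\le\sqrt2\,e^{3/\varepsilon}\|\theta_k\|.$$
By (12), $\|\Delta_k\|\le4e^{9/\varepsilon}\|\theta_k\|$. Then (7) gives $\|P_\ell\|^2\le6\varepsilon^2+96e^{18/\varepsilon}/\alpha\le9\varepsilon^2$.

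It remains to prove $R(\theta)-R^\star\le C\|P_\ell\|$. Below, $a=a_\ell$, and $C$ denotes constants that depend only on the law of $(X,Y,M)$.

**Assumptions 1 and 2.** The layer $z=(W^\circ,c^\circ,0)$ gives $\mathbb E\|\rho_M(a)\|^2\le2\|P_\ell\|$. The matrices $\mathbb E[X_{obs}X_{obs}^\top\mid M=m]$ are invertible and finitely many. Hence $R(\theta)-R^\star\le C\,\mathbb E\|\rho_M(a)\|^2$, as required.

**Assumption 3.** Let $O$ be the complement of $J$. Gaussian regression on $X_J$ gives $X_O=\Gamma X_J+\xi$ and $Y=\langle\gamma,X_J\rangle+\zeta$, where $(\xi,\zeta)$ is centered and independent of $(X_J,M)$. Let $\Sigma_\xi=\mathbb E[\xi\xi^\top]$, which is invertible, and $c_\xi=\mathbb E[\xi\zeta]$. Define
$$e=a_J+\Gamma^\top a_O-\gamma,\qquad r=\bar M_O\odot(\Sigma_\xi a_O-c_\xi),\qquad q_1=\mathbb E\langle e,X_J\rangle^2,\qquad q_2=\mathbb E\|r\|^2.$$
The residual is $Y-\langle a,X\rangle=(\zeta-\langle a_O,\xi\rangle)-\langle e,X_J\rangle$. Its two terms are orthogonal given $M$, so $R(\theta)-R^\star\le q_1+Cq_2$.

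Every affine map of $a$ is of the form $\phi_z$. In (11), the map with $J$-part $-e$ and $O$-part $0$ gives $2q_1\le C\|P_\ell\|$. The map with $J$-part $0$ and $O$-part $c_\xi-\Sigma_\xi a_O$ gives
$$2q_2+2\,\mathbb E\big[\langle e,X_J\rangle\langle r,\Gamma X_J\rangle\big]\le C\|P_\ell\|.$$
As $\max_m\mathbb E[\|X_J\|^2\mid M=m]$ is finite, the cross term is at most $C\sqrt{q_1q_2}$ in absolute value. Hence $q_2\le C(\|P_\ell\|+q_1)$, which concludes. ∎

### A.7 Proof of Proposition 4.4

Let $Y$, $S$ and $\xi_{\pm,i}$, for $1\le i\le N$, be independent standard Gaussian variables, with $N\ge2$. Define two groups of features,
$$X_{\pm,i}=Y\pm2S+\xi_{\pm,i}.$$
The pair $(X,Y)$ is centered Gaussian, so it follows a linear model, and $\Sigma\succeq Id$.

The mechanism picks a feature $X_I$ uniformly at random and reveals it. If $|X_I|>t\sqrt6$, it also reveals the whole opposite group. The pattern determines $I$, and its conditional probability depends only on the observed value $X_I$. The mechanism is therefore MAR. The pattern-wise linear predictor $X_I/6$ has risk $5/6$, whereas $R(0)=1$.

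Each feature has variance $6$ and covariance $1$ with $Y$. Features in opposite groups have covariance $-3$. For $X_i$ and $X_j$ in opposite groups, Gaussian conditioning gives $\mathbb E[YX_j\mid X_i]=\frac32-\frac{X_i^2}{12}$. With $Z\sim\mathcal N(0,1)$, it follows that
$$\sum_j\mathbb E[YX_j\bar M_j]=1+\frac N2\,\mathbb E\big[(3-Z^2)\mathbf 1_{|Z|>t}\big].$$
This is positive at $t=0$. For $N$ large enough, it is negative at $t=\sqrt3$. Choose $t$ at which it vanishes. The terms of the sum are all equal by symmetry, so $\mathbb E[Y\,\bar M\odot X]=0$.

At $\theta=0$, we have $a_k=0$ for all $k$. By (11), $\langle G_k,(W,c,s)\rangle=2\langle\mathbb E[Y\,\bar M\odot X],c\rangle=0$, so $\nabla F(0)=0$.

For the network (3) at $(w\,Id,0)$, the gradient in $W$ vanishes because $c=0$. The gradient in $c$ is a multiple of $\mathbb E[Y\,\bar M\odot X]$, so it vanishes too. These conclusions are unchanged when $X$ and $Y$ are rescaled to meet the moment conditions of Theorem 3.2 or 4.2. ∎
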